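# Spectral fluctuations for the separable covariance mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\sum_{r=1}^R A_rXB_r$, where $X$ has independent standardized real entries with bounded moments of all orders, all dimensions are $O(n)$, and $\sum_r\|A_r\|\|B_r\|$ is bounded. The number of terms is arbitrary, and neither commutativity nor flatness is assumed. At bulk points, meaning points where the imaginary part of the self-energy is bounded below, smooth linear statistics of the singular values of $Y/\sqrt n$ are shown to be asymptotically Gaussian on every scale $n^{-1+\varepsilon}\le\eta\le n^{-\varepsilon}$, with variance

$$\frac1{2\pi^2}\int_0^\infty t\,|\hat f(t)|^2\sum_{j=1}^m\operatorname{Re}e^{-t\zeta_j/\eta}\,dt .$$

The rates $\zeta_j$ are zeros of an explicit determinant, and their number is bounded independently of $n$ and $R$. Away from boundedly many crossover scales, the variance is therefore asymptotically an integer multiple of the GUE variance. When the approximate unitary and antiunitary symmetries of the model are separated from the other modes by a gap, this integer is their number, and it can be estimated from one observed spectrum. A central limit theorem for the Stieltjes transform, with explicit mean and covariance, is also proved. At a fixed distance from the real axis it needs no bulk condition.

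## 1 Introduction

The separable covariance mixture model of Deitmar [Dei26] describes a $(d\times n)$ data matrix by

$$Y=\sum_{r=1}^R A_rXB_r . \tag{1.1}$$

It contains independent samples, separable covariances, mixtures of populations, and moving averages with non-commuting coefficients. In [Dei26], normalized resolvent traces of $S=\frac1nYY^*$ are approximated with error $O(n^{-1/2+\varepsilon})$ at a fixed distance from the real axis.

Statistical applications also need the law of the error. On the global scale it is known for independent samples [BS04], separable covariances [BLP19, RHYC26], and sums of independent separable components [HP26]. Gaussian fluctuations are also known for polynomials in Wigner and deterministic matrices [MMPS22].

On mesoscopic scales, the known limits in mean-field models are those of the Gaussian ensembles. This was proved for Wigner matrices [HK17, LS20], sample covariance matrices [LSX21] and Wigner-type matrices [Ria25]. The work closest to the present one is [KN24], which treats block correlated matrices under a flatness condition. He [He19] found the crossover between the real and complex classes for Wigner matrices.

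In these works, the structure of the model or a flatness assumption leaves one slow mode, together with its time-reversed partner. The model (1.1) need not have this property. It can contain weakly coupled parts, nearly identical copies of one part, or a hidden complex or quaternionic structure. These features may depend on $n$, and they change the answer.

Theorem 2.5 determines the mesoscopic bulk fluctuations in all of these cases. Theorem 2.6 shows that, outside boundedly many crossover windows, **the model enters the limit only through a positive integer $\kappa$**. For exact symmetries separated by a gap, this integer is

$$\kappa=\sum_i\frac{2\mu_i^2}{\beta_i},\qquad\beta_i\in\{1,2,4\}. \tag{1.2}$$

Here the sum runs over the components of the model, $\beta_i$ is the class in Dyson's threefold way [Dys62], and $\mu_i$ is the eigenvalue multiplicity forced by the symmetries.

A sum over relaxation modes in the variance is predicted in the physics literature [AS86, WS22]. For band matrices, formulas of this kind were proved in a range of scales in [EK15].

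The proofs use three supporting theorems, stated in Section 3:

- Every slow mode of the Dyson equation comes from an approximate symmetry (Theorem 3.1). This replaces the flatness assumption of [AEK20]. The argument quantifies the equality case of the operator Schwarz inequality, an idea familiar from [Cho74, FNW92].
- A local law holds for products of two resolvents, whatever the number of slow modes (Theorem 3.2). Its proof combines the method of characteristics [HL19, SW19, EHR24] with the cumulant expansion [KKP96]. For local laws in the case $R=1$ see [WQ26], and for polynomials of Wigner matrices under stability conditions see [BU26].
- The covariance kernel is locally translation invariant (Theorem 3.3).

Spectral edges and the microscopic scale $\eta\asymp1/n$ are not treated.

### 1.1 Model and notation

Let $X$ be a real $(d'\times n')$-matrix, $A_r\in\mathbb C^{d\times d'}$ and $B_r\in\mathbb C^{n'\times n}$. Denote the eigenvalues of $S$ by $\lambda_i$. With $N=d+n$ and $\alpha=(i,j)$, put

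$$H=\frac1{\sqrt n}\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}=\sum_\alpha X_\alpha K_\alpha,\qquad K_\alpha=L_\alpha+L_\alpha^*,\qquad L_{ij}=\frac1{\sqrt n}\begin{pmatrix}0&\sum_rA_re_ie_j^\top B_r\\0&0\end{pmatrix}.$$

The resolvent $G(z)=(H-z)^{-1}$ satisfies $\operatorname{tr}G(z)=2z\operatorname{tr}(S-z^2)^{-1}-(n-d)/z$. The space of block diagonal matrices is $\mathcal V=\mathbb C^{d\times d}\oplus\mathbb C^{n\times n}$.

A superscript $\sharp\in\{0,1\}$ refers to the original model if $\sharp=0$. If $\sharp=1$, it refers to the model with coefficients $\overline{A_r},\overline{B_r}$ and the same $X$. Thus $L^1_\alpha=\overline{L_\alpha}$, $H^1=\overline H$ and $G^1=G^\top$.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Linear maps on matrices are regarded as operators for the Frobenius inner product. Their norm, trace and trace norm are written $\|\cdot\|$, $\operatorname{Tr}$ and $\|\cdot\|_{\operatorname{Tr}}$.

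### 1.2 Deterministic equivalents

Let $F_a$ run through the Hermitian matrices $(L_\alpha+L_\alpha^*)/\sqrt2$ and $i(L_\alpha-L_\alpha^*)/\sqrt2$. Form $F_a^\sharp$ from $L_\alpha^\sharp$ in the same way. Define

$$\mathcal S_\sharp[v]=\sum_aF_avF_a^\sharp=\sum_\alpha\big(L_\alpha v(L_\alpha^\sharp)^*+L_\alpha^*vL_\alpha^\sharp\big),\qquad\mathcal S=\mathcal S_0 .$$

For every matrix $Z$ with $\operatorname{Im}Z\succ0$, the Dyson equation

$$-M^{-1}=Z+\mathcal S[M] \tag{1.3}$$

has a unique solution $M(Z)$ with $\operatorname{Im}M\succ0$. It is the operator-valued Stieltjes transform of a semicircular element, and in particular it is holomorphic in $Z$ [HRS07, MS17].

For scalar $z$ one has $M(z)\in\mathcal V$ and $M^1=M^\top$. Set $M(\bar z)=M(z)^*$, and let $\mathfrak m$ be the measure with Stieltjes transform $\operatorname{tr}M$. In the notation of [Dei26],

$$M(z)=-\frac1z\Big(\operatorname{Id}+\sum_{r,s}\delta^{(B)}_{r,s}(z^2)A_rA_s^*\Big)^{-1}\oplus-\frac1z\Big(\operatorname{Id}+\sum_{r,s}\delta^{(A)}_{r,s}(z^2)B_s^*B_r\Big)^{-1}.$$

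### 1.3 The stability operator and symmetries

Define

$$\mathcal B_\sharp(z,w)[v]=v-M(z)\,\mathcal S_\sharp[v]\,M^\sharp(w),\qquad D(z,w)=\det\mathcal B_0(z,w)\,\det\mathcal B_1(z,w).$$

The range of $\mathcal S_\sharp$ lies in $\mathcal V$ and has dimension at most $2R^2$. Each determinant may therefore be taken on $\mathcal V$, and reduces to one of size at most $2R^2$. Since $\mathcal S_\sharp$ is self-adjoint, $D(\bar z,\bar w)=\overline{D(z,w)}$.

The failure of $\psi\in\mathcal V$ to be a symmetry is measured by

$$\mathcal Q_\sharp(\psi)=\mathbb E\|H\psi-\psi H^\sharp\|_F^2=\sum_a\|F_a\psi-\psi F_a^\sharp\|_F^2 .$$

The case $\sharp=0$ concerns linear symmetries, and the case $\sharp=1$ antilinear ones. Let

$$0=\gamma_1\le\gamma_2\le\cdots$$

be the eigenvalues of the form $\mathcal Q=\mathcal Q_0\oplus\mathcal Q_1$ on $\mathcal V\oplus\mathcal V$. They depend only on the second moments of $Y$.

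## 2 Main results

**2.1 Assumption.**

- (A1) $d,d',n'\le c_*n$.
- (A2) $\sum_{r=1}^R\|A_r\|\,\|B_r\|\le\sigma^2$.
- (A3) The entries of $X$ are real, independent and centered, have variance one, and satisfy $\mathbb E|X_\alpha|^q\le C_q$ for every $q\in\mathbb N$.

These assumptions hold throughout. Constants $C,c>0$ may depend on $c_*,\sigma,(C_q)$ and on fixed data such as $\tau,\varepsilon,K,f$. They do not depend on $n$, $R$ or the matrices $A_r,B_r$.

**2.2 Definition (Spectral domain and bulk).** For $\tau\in(0,1)$, let

$$\mathbb D(\tau)=\big\{z\in\mathbb C^+:\ \tau\le|z|\le\tau^{-1},\ \ \operatorname{Im}\big(z+\mathcal S[M(z)]\big)\succeq\tau\big\}.$$

Let $\mathbb D^\pm(\tau)$ be the union of this set and its complex conjugate. A point $E>0$ is a *$\tau$-bulk point* if $E+iy\in\mathbb D(\tau)$ for all sufficiently small $y>0$.

**2.3 Remark (Discussion of assumptions).** Assumption (A2) follows from the corresponding assumption of [Dei26] by Cauchy–Schwarz. Complex matrices $aX_1+ibX_2$ with independent real $X_1,X_2$ are covered, because they are mixtures of the real matrix $[X_1,X_2]$.

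The domain $\mathbb D(\tau)$ always contains $\{\operatorname{Im}z\ge\tau,\ |z|\le\tau^{-1}\}$. Under the non-degeneracy bounds of [Dei26], the bulk condition holds where the matrix-valued densities of $\rho^{(A)}$ and $\rho^{(B)}$ are bounded below.

To interpret the condition, suppose that $M=M(E+i0)$ exists. Then $\operatorname{Im}M=\sum_aMF_a(\operatorname{Im}M)F_aM^*$, so the range of $\operatorname{Im}M$ is invariant under every $MF_a$. It is then invariant under $\sum_a(MF_a)^2=-\operatorname{Id}-EM$, and hence under $H$. The bulk condition is thus a quantitative way to require that every direct summand of the model has positive density at $E$.

Let $c_{q,\alpha}$ be the $q$-th cumulant of $X_\alpha$, and let $\theta_\alpha(z)=\operatorname{tr}(K_\alpha M(z))^2$. Define

$$b(z)=\operatorname{Tr}\Big(v\mapsto\mathcal B_1(z,z)^{-1}\big[M'(z)\mathcal S_1[v^\top]M(z)^\top\big]\Big)+\frac14\sum_\alpha c_{4,\alpha}\,\partial_z\operatorname{tr}(K_\alpha M(z))^4,$$

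$$\Sigma(z,w)=-\partial_z\partial_w\log D(z,w)+\frac14\sum_\alpha c_{4,\alpha}\,\theta_\alpha'(z)\theta_\alpha'(w).$$

**2.4 Theorem (CLT for the Stieltjes transform).** Fix $\tau,\varepsilon\in(0,1)$ and $K>0$, and let $\eta\le\tau^{-1}$. Let $\mu$ be a complex measure on $\{z\in\mathbb D^\pm(\tau):n^{-1+\varepsilon}\le|\operatorname{Im}z|\le\eta\}$. Suppose that conjugating a set conjugates its measure, and that

$$\int|\operatorname{Im}z|^{-3}\,d|\mu|\le K\eta^{-2}.$$

Then the real random variable $T=\int\operatorname{tr}(G(z)-M(z))\,d\mu(z)$ satisfies

$$\Big|\mathbb Ee^{iT}-\exp\Big(i\int b\,d\mu-\frac12\iint\Sigma\,d\mu\,d\mu\Big)\Big|\le Cn^{-c}.$$

Constant $\eta$ and atomic $\mu$ give a joint CLT at fixed spectral parameters for every model satisfying Assumption 2.1.

For real $f\in C_c^\infty(\mathbb R)$, write $\hat f(t)=\int f(x)e^{-itx}dx$ and

$$T_f=\sum_if\Big(\frac{\sqrt{\lambda_i}-E}\eta\Big)-\int f\Big(\frac{x-E}\eta\Big)\,d\mathfrak m(x),\qquad V_0(f)=\frac1{2\pi^2}\int_0^\infty t|\hat f(t)|^2dt .$$

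The number $V_0(f)$ is the mesoscopic variance of the GUE.

**2.5 Theorem (Mesoscopic fluctuations).** Let $E$ be a $\tau$-bulk point.

a) There is a constant $r_0>0$ such that $\zeta\mapsto D(E-i\zeta/2,\,E+i\zeta/2)$ extends holomorphically from $\operatorname{Re}\zeta<0$ to $|\zeta|<4r_0$. Let $\zeta_1,\dots,\zeta_m$ be its zeros in $|\zeta|\le r_0$, counted with multiplicity. Then $m\le C$, every zero satisfies $\operatorname{Re}\zeta_j\ge0$, and one of them is $0$.

b) For real $f\in C_c^\infty(\mathbb R)$ and $n^{-1+\varepsilon}\le\eta\le n^{-\varepsilon}$,

$$\big|\mathbb Ee^{iT_f}-e^{-V/2}\big|\le Cn^{-c},\qquad V=\frac1{2\pi^2}\int_0^\infty t|\hat f(t)|^2\sum_{j=1}^m\operatorname{Re}e^{-t\zeta_j/\eta}\,dt .$$

**2.6 Theorem (Quantization of the variance).** In the setting of Theorem 2.5(b), let $L\ge2$.

a) If $\eta$ lies in none of the $m$ intervals $[|\zeta_j|/L,\,L|\zeta_j|]$, then

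$$|V-\kappa V_0(f)|\le C/L,\qquad\kappa=\#\{j:|\zeta_j|<\eta\}\ge1 .$$

b) If an integer $\kappa\ge1$ satisfies

$$L\sqrt{\gamma_\kappa}\le\eta\le\gamma_{\kappa+1}/L, \tag{2.1}$$

then $|V-\kappa V_0(f)|\le C/L+Cn^{-c}$.

**2.7 Remark (The threefold way).** Suppose that $\gamma_\kappa=0<\gamma_{\kappa+1}$. Decompose $\mathbb C^N$ into irreducible representations $\pi$ of the family consisting of the $K_\alpha$ and $\operatorname{Id}_d\oplus0$, with multiplicities $m_\pi$. Schur's lemma gives

$$\kappa=\sum_\pi m_\pi(m_\pi+m_{\bar\pi}).$$

A real type contributes $2m_\pi^2$. A pair of conjugate complex types contributes $(m_\pi+m_{\bar\pi})^2$. A quaternionic type has doubled eigenvalues and contributes $(2m_\pi)^2/2$. This is (1.2).

**2.8 Corollary (Estimating the number of symmetries).** Consider a sequence of models, $\tau$-bulk points and scales $n^{-1+\varepsilon}\le\eta\le n^{-\varepsilon}$, with common constants. Suppose that $\sqrt{\gamma_\kappa}/\eta\to0$ and $\gamma_{\kappa+1}/\eta\to\infty$ for a fixed $\kappa$. Then $T_f\Rightarrow\mathcal N(0,\kappa V_0(f))$.

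If moreover $f\ne0$ and $\int x^jf(x)dx=0$ for $0\le j\le1/\varepsilon$, then

$$\hat\kappa_J=\frac1{JV_0(f)}\sum_{l=1}^J\Big(\sum_if\Big(\frac{\sqrt{\lambda_i}-E}\eta-l\Big)\Big)^2$$

satisfies $\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P(|\hat\kappa_J-\kappa|\ge\frac12)=0$.

**2.9 Corollary (Linear time series).** Let $\tau n\le d\le c_*n$, and let the columns of $Y$ be $Y_t=\sum_{r=0}^{n}\Psi_r\xi_{t-r}$, with innovations as in (A3). Suppose that the real $(d\times d)$-matrices $\Psi_r$ satisfy $\sum_r\|\Psi_r\|\le\sigma^2$, and that

$$\Psi(\theta)\Psi(\theta)^*\succeq\tau\quad\text{for all }\theta,\qquad\Psi(\theta)=\sum_r\Psi_re^{ir\theta}.$$

Let $E\in[\tau,\tau^{-1}]$ satisfy $\liminf_{y\downarrow0}\frac1n\operatorname{Im}\operatorname{tr}M(E+iy)\ge\tau$. Then $T_f\Rightarrow\mathcal N(0,2V_0(f))$ for $n^{-1+\varepsilon}\le\eta\le n^{-\varepsilon}$.

**2.10 Remark (Examples).** Let $d=n$, and let $m_{sc}$ be the Stieltjes transform of the semicircle law.

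1) *Hidden complex or quaternionic structure.* Let $A_1,\dots,A_R$ be the real orthogonal matrices of multiplication by $1,i$ on $\mathbb C^{n/2}$, or by $1,i,j,k$ on $\mathbb H^{n/4}$. Put $B_r=A_r^{-1}/\sqrt R$. Then $\mathcal S$ exchanges the two blocks and projects each onto $\operatorname{span}(A_r)$. Hence $M=m_{sc}\operatorname{Id}$, $\gamma_{2R}=0$ and $\gamma_{2R+1}=2$. The deterministic equivalent is that of white noise, but $\kappa$ is $4$ or $8$ in place of $2$.

2) *Two weakly coupled populations.* Let $B_1,B_2$ project onto the two halves of the coordinates. Put $A_1=\sqrt{2-a}\,B_1+\sqrt a\,B_2$ and $A_2=\sqrt a\,B_1+\sqrt{2-a}\,B_2$. Again $M=m_{sc}\operatorname{Id}$, and
$$D=(1-u^2)^2\big(1-(1-a)^2u^2\big)^2,\qquad u=m_{sc}(z)m_{sc}(w).$$
For small $a$ the small rates are $0,0,\zeta,\zeta$, with $\zeta=a\sqrt{4-E^2}+O(a^2)$. The variance changes from $2V_0$ to $4V_0$ at $\eta\asymp a$. Since $\gamma_3=2a$, the upper bound in (2.1) has the right order.

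3) *Two nearly identical copies.* Let $Y=\Xi\oplus(1+a)\Xi$ for a square block $\Xi$ of $X$. For $a\asymp\eta$, the statistic is asymptotically that of one copy with test function $f+f(\cdot+aE/\eta)$. The sum in the formula for $V$ becomes $4+4\cos(taE/\eta)$. Since $\gamma_8=O(a^2)$, the square root in (2.1) is needed.

## 3 Supporting theorems

The map $X\mapsto Y/\sigma^2$ is a convex combination of maps $X\mapsto AXB$ with contractions $A,B$. By Carathéodory's theorem, $Cn^4$ terms suffice. The matrix $H$ is therefore a *Hermitian mixture*, meaning a matrix of size at most $Cn$ of the form

$$H=\frac1{\sqrt n}\sum_{r\le Cn^4}p_r\big(U_rXV_r^*+V_rX^\top U_r^*\big),\qquad p_r\ge0,\quad\sum_rp_r\le C,\quad\|U_r\|,\|V_r\|\le1 .$$

For any Hermitian mixture, put $L_{ij}=n^{-1/2}\sum_rp_ru_{ri}v_{rj}^*$, where $u_{ri}$ and $v_{rj}$ are the columns of $U_r$ and $V_r$. Define $K_\alpha$, $\mathcal S_\sharp$ and $M(Z)$ from these as before.

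**3.1 Theorem (Slow modes are approximate symmetries).** Let $z\in\mathbb D(\tau)$ and $\sharp\in\{0,1\}$.

a) $\|\mathcal B_\sharp(z,z)^{-1}\|\le C$ and $\|M'(z)\|\le C$.

b) For $v\in\mathcal V$ and $\psi=v(\operatorname{Im}M^\sharp(z))^{-1}$,

$$\mathcal Q_\sharp(\psi)+\|M(z)\psi-\psi M^\sharp(z)\|_F^2\le C\|v\|_F\,\|\mathcal B_\sharp(z,\bar z)v\|_F .$$

An event has *high probability* if it fails with probability at most $C_Dn^{-D}$ for every $D>0$. The derivative of $M$ at $Z$ is denoted by $dM(Z)$.

**3.2 Theorem (Local law).** Let $H$ be a Hermitian mixture and let $\frac12n^{-1+\varepsilon}\le\eta\le1$. Suppose that $\operatorname{Im}Z\succeq\eta$ and that $M=M(Z)$ satisfies $\operatorname{Im}(-M^{-1})\succeq\tau$. Put $G=(H-Z)^{-1}$ and $\phi=n^{\varepsilon/10}$. For deterministic vectors $x,x'$ and matrices $O_1,O_2$ of norm at most one, with high probability

$$|x^*(G-M)x'|\le\frac C\phi,\qquad|\operatorname{tr}(G-M)O_1|\le\frac{C\phi}\eta,\qquad\big|\operatorname{tr}\big(GO_1G-dM(Z)[O_1]\big)O_2\big|\le\frac{C\phi^2}{\eta^2}.$$

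**3.3 Theorem (The covariance kernel near a bulk point).** Let $E$ be a $\tau$-bulk point, fix $K>0$, and let $\eta\le c$. Suppose that $|z-E|,|w-E|\le K\eta$ and $y=\min(|\operatorname{Im}z|,|\operatorname{Im}w|)>0$.

a) If $z$ and $w$ lie in the same half-plane, then $|\Sigma(z,w)|\le C$.

b) If $\operatorname{Im}z>0>\operatorname{Im}w$, then $\Sigma(z,w)=-\sum_j(z-w+i\zeta_j)^{-2}+O(\eta^{3/2}y^{-3})$.

c) If in addition (2.1) holds, then $\Sigma(z,w)=-\kappa(z-w)^{-2}+O\big((\eta+L^{-1})\eta^2y^{-4}\big)$.

## 4 Proof of Theorem 3.1

Three lemmas are needed. All lemmas are proved in Section 9.

**4.1 Lemma (Bounds for the self-energy).** One has

$$\mathcal S_\sharp[v]=\frac1n\sum_k\pi_k\operatorname{tr}(vO_k)\,O_k',\qquad\pi_k\ge0,\quad\sum_k\pi_k\le C, \tag{4.1}$$

with contractions $O_k,O_k'$. For $\sharp=0$ these are of the form $U_rU_s^*$ or $V_rV_s^*$. Consequently $\|\mathcal S_\sharp[v]\|\le Cn^{-1/2}\|v\|_F$ and $\|\mathcal S_\sharp\|_{\operatorname{Tr}}\le C$. On $\mathbb D(\tau)$ one has $\|M\|+\|M^{-1}\|\le C$ and $\operatorname{Im}M\succeq c$.

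**4.2 Lemma (Harnack bounds).** Let $W$ be a holomorphic matrix function with $\operatorname{Im}W\succ0$ on $\{\operatorname{Im}Z\succ0\}$. If $\operatorname{Im}Z\succeq y$ and $\|\xi\|\le y/2$, then

$$\|W(Z+\xi)\|\le5\|W(Z)\|,\qquad\operatorname{Im}W(Z+\xi)\succeq\tfrac13\operatorname{Im}W(Z).$$

In particular, the $k$-th derivative of $W$ at $Z$ is bounded in spectral norm by $C_k\|W(Z)\|y^{-k}$.

**4.3 Lemma (Doubling).** Let $z,w\in\mathbb D^\pm(\tau)$ have imaginary parts with signs $\epsilon_1,\epsilon_2$ and with smaller modulus $y$. Then $\hat H=\epsilon_1H\oplus\epsilon_2H^\sharp$ is a Hermitian mixture. At $\hat Z=\epsilon_1z\oplus\epsilon_2w$, its Dyson equation has the solution $\hat M=\epsilon_1M(z)\oplus\epsilon_2M^\sharp(w)$.

If $O$ is placed in the upper right block, then the same block of $d\hat M(\hat Z)[O]$ equals

$$\epsilon_1\epsilon_2\,\mathcal B_\sharp(z,w)^{-1}\big[M(z)OM^\sharp(w)\big].$$

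Moreover $\|\mathcal B_\sharp(z,w)^{-1}\|\le C/y$. The norms of $\mathcal B_\sharp^{-1}$ induced by $\|\cdot\|$ and by $\|\cdot\|_F$ are comparable.

**i) A Schwarz inequality.** Let $w\in\{z,\bar z\}$, and abbreviate

$$M=M(z),\qquad W=M^\sharp(w),\qquad\varrho=\operatorname{Im}M^\sharp(z),\qquad\tilde\varrho=\operatorname{Im}(-M^{-1}).$$

One has $\operatorname{Im}M=M\tilde\varrho M^*=M^*\tilde\varrho M$, and (1.3) gives $\mathcal S[\operatorname{Im}M]\preceq\tilde\varrho$. The same facts for $M^\sharp$ give $W^*\big(\sum_aF_a^\sharp\varrho F_a^\sharp\big)W\preceq\varrho$ for both choices of $w$.

Take $v$ with $\|v\|_F=1$, and set

$$v'=M\mathcal S_\sharp[v]W,\qquad s=\|v-v'\|_F,\qquad\psi=v\varrho^{-1},\qquad\psi'=v'\varrho^{-1}.$$

Let $E_a=MF_a\psi-\psi'W^*F_a^\sharp$. In the expansion of $\sum_aE_a\varrho E_a^*$, both cross terms equal $-\psi'\varrho\psi'^*$. Therefore

$$\sum_aE_a\varrho E_a^*\preceq M\mathcal S[\psi\varrho\psi^*]M^*-\psi'\varrho\psi'^* .$$

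Taking the trace against $\tilde\varrho$ and using the symmetry of $\mathcal S$ gives

$$c\sum_a\|E_a\|_F^2\le\operatorname{tr}(\tilde\varrho\psi\varrho\psi^*)-\operatorname{tr}(\tilde\varrho\psi'\varrho\psi'^*)\le Cs .$$

Since $\|\psi-\psi'\|_F\le Cs\le C$ and $\|\sum_a(F_a^\sharp)^2\|\le C$, it follows that

$$\sum_a\|MF_a\psi-\psi W^*F_a^\sharp\|_F^2\le Cs . \tag{4.2}$$

**ii) A second use of the Dyson equation.** Put $T_a=MF_a$ and $T_a'=W^*F_a^\sharp$. By (1.3),

$$\sum_aT_a^2=-\operatorname{Id}-zM,\qquad\sum_aT_a'^2=-\operatorname{Id}-\bar wW^* .$$

Write $T_a^2\psi-\psi T_a'^2=T_a(T_a\psi-\psi T_a')+(T_a\psi-\psi T_a')T_a'$. Summing over $a$ and applying Cauchy–Schwarz with (4.2) yields

$$\|zM\psi-\bar w\psi W^*\|_F\le C\sqrt s . \tag{4.3}$$

**iii) The case $w=\bar z$.** Since $|z|\ge\tau$, (4.3) gives $\|M\psi-\psi M^\sharp\|_F^2\le Cs$. Now use (4.2), the bound on $M^{-1}$, and

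$$M(F_a\psi-\psi F_a^\sharp)=(MF_a\psi-\psi M^\sharp F_a^\sharp)-(M\psi-\psi M^\sharp)F_a^\sharp .$$

This shows that $\mathcal Q_\sharp(\psi)\le Cs$, which proves (b).

**iv) The case $w=z$.** Here (4.3) gives $\|M\psi-\psi(M^\sharp)^*\|_F\le C(\sqrt s+\operatorname{Im}z)$. On the other hand,

$$\operatorname{Im}\big\langle\psi,\,M\psi-\psi(M^\sharp)^*\big\rangle=\operatorname{tr}(\psi^*(\operatorname{Im}M)\psi)+\operatorname{tr}(\psi\varrho\psi^*)\ge c .$$

Thus $s\ge c$ when $\operatorname{Im}z$ is below a small constant. For larger $\operatorname{Im}z$, the inverse is bounded by Lemma 4.3. Finally, $M'=\mathcal B_0(z,z)^{-1}[M^2]$ is bounded by the comparison of norms in that lemma. ∎

## 5 Proof of Theorem 3.2

**5.1 Lemma (Cumulant expansion).** Let $x$ be a centered real variable with all moments and with cumulants $c_q$. For smooth $h$ with polynomially bounded derivatives,

$$\Big|\mathbb E[xh(x)]-\sum_{q=2}^Q\frac{c_q}{(q-1)!}\mathbb Eh^{(q-1)}(x)\Big|\le C\,\mathbb E\Big[(1+|x|)^{Q+1}\sup_{|u|\le|x|}|h^{(Q)}(u)|\Big].$$

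The constant depends on $Q$ and on the moments of $x$.

Write $\sum_\alpha K_\alpha vK_\alpha=\mathcal S[v]+\tilde{\mathcal S}[v]$, where $\tilde{\mathcal S}[v]=\sum_\alpha(L_\alpha vL_\alpha+L_\alpha^*vL_\alpha^*)$. The symbol $\partial_\alpha$ denotes the derivative of a function of a Hermitian matrix in the direction $K_\alpha$.

**i) Characteristics.** For $t\in[0,1]$, let $H_t=\sqrt tH$ and $\eta_t=\eta+1-t$. Let $M_t(\cdot)$ solve (1.3) with self-energy $t\mathcal S$. Put

$$Z_t=Z+(1-t)\mathcal S[M]=tZ-(1-t)M^{-1}.$$

Then $\operatorname{Im}Z_t\succeq\tau\eta_t/2$ and $M_t(Z_t)=M$. Also $n\eta_t\ge\phi^{10}/2$.

Given an end time $T\in[t,1]$, contractions $O,O'$ and small $s\in\mathbb C^2$, define

$$\mathsf M(s)=M_T\big(Z_T+\eta_T(s_1O+s_2O')\big),\qquad\mathsf Z(s)=Z_T+\eta_T(s_1O+s_2O')+(T-t)\mathcal S[\mathsf M(s)].$$

Then $\mathsf Z=-\mathsf M^{-1}-t\mathcal S[\mathsf M]$, so $M_t(\mathsf Z)=\mathsf M$. Set

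$$\mathsf G=(H_t-\mathsf Z)^{-1},\qquad\Delta=\mathsf G-\mathsf M,\qquad\ell=\log\det(H_t-\mathsf Z)+\log\det\mathsf M-\tfrac t2\operatorname{tr}(\mathsf M\mathcal S[\mathsf M]).$$

Subscripts $1,2,12$ on these quantities denote derivatives in $s$, and everything is evaluated at $s=0$. Lemma 4.2 bounds the derivatives of $\mathsf M$ by $C$, and hence those of $\mathsf Z$ by $C\eta_t$. Differentiation gives

$$\ell_1=-\operatorname{tr}(\Delta\mathsf Z_1),\qquad\ell_{12}=-\operatorname{tr}(\Delta_2\mathsf Z_1)-\operatorname{tr}(\Delta\mathsf Z_{12}),\qquad\Delta_2=\mathsf G\mathsf Z_2\mathsf G-dM_t(Z_t)[\mathsf Z_2]. \tag{5.1}$$

Let $\mathcal L=\partial_t+\frac12\sum_\alpha\partial_\alpha^2$, where $\partial_t$ holds the matrix argument $H_t$ fixed. Since $\partial_t\mathsf Z=-\mathcal S[\mathsf M]$, the following identities hold for all small $s$:

$$\mathcal L\mathsf G=\mathsf G\mathcal S[\Delta]\mathsf G+\mathsf G\tilde{\mathcal S}[\mathsf G]\mathsf G,\qquad\mathcal L\ell=-\tfrac12\operatorname{tr}(\Delta\mathcal S[\Delta])-\tfrac12\operatorname{tr}(\mathsf G\tilde{\mathcal S}[\mathsf G]). \tag{5.2}$$

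**ii) Observables.** Let $\mathfrak V$ consist of $x,x'$ and all $u_{ri},v_{rj}$. Let $\mathfrak O$ consist of $\operatorname{Id},O_1,O_2$ and all $U_rU_s^*,V_rV_s^*$. The observables at time $t$ are

$$\phi\,u^*\Delta v\quad(u,v\in\mathfrak V),\qquad\phi^{-1}\ell_1\ \text{ and }\ \phi^{-2}\ell_{12}\quad\big(O,O'\in\mathfrak O,\ T\in n^{-10}\mathbb Z\cap[t,1]\big).$$

The first kind is called isotropic and the other two averaged. There are at most $n^C$ observables, and all vanish at $t=0$.

Put $\Phi_t=\sum_g|g|^{2p}$, where $g$ runs over the observables and the integer $p$ is chosen below. Steps iii) and iv) are deterministic and assume $\Phi_t\le2$.

**iii) Consequences of $\Phi_t\le2$.** Take the smallest admissible $T$ in (5.1). Then $\mathsf Z_1=\eta_TO+O(n^{-10})$, similarly for $\mathsf Z_2$, and $\mathsf Z_{12}=O(n^{-10})$. Both $\mathsf G$ and $dM_t(Z_t)$ have norm at most $Cn$. It follows that, for $O,O'\in\mathfrak O$,

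$$|\operatorname{tr}\Delta O|\le\frac{C\phi}{\eta_t},\qquad\big|\operatorname{tr}\big(\mathsf GO\mathsf G-dM_t(Z_t)[O]\big)O'\big|\le\frac{C\phi^2}{\eta_t^2}. \tag{5.3}$$

The identity $\operatorname{Im}\mathsf G=\mathsf G(\operatorname{Im}Z_t)\mathsf G^*=\mathsf G^*(\operatorname{Im}Z_t)\mathsf G$ now gives, for $u\in\mathfrak V$,

$$\|\mathsf Gu\|^2+\|\mathsf G^*u\|^2\le C/\eta_t,\qquad\|\mathsf G\|_F^2\le Cn/\eta_t . \tag{5.4}$$

Now let $T$ be arbitrary. Each of $\mathsf G_1,\mathsf G_2,\mathsf G_{12}$ has the form $\mathsf GW\mathsf G$ with $\|W\|\le C\eta_t$. Every $P\in\{\mathsf G,\mathsf G_1,\mathsf G_2,\mathsf G_{12}\}$ therefore satisfies

$$|u^*Pv|\le C\quad(u,v\in\mathfrak V),\qquad\|P\|_F^2\le Cn/\eta_t . \tag{5.5}$$

By (4.1), $\mathsf Z_1$ and $\mathsf Z_2$ are combinations of elements of $\mathfrak O$ with coefficients of total modulus at most $C\eta_t$. Hence (5.3) and (5.4) give, for $O\in\mathfrak O$,

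$$|\operatorname{tr}\Delta_1O|+|\operatorname{tr}\Delta_2O|\le C\phi^2/\eta_t,\qquad|\operatorname{tr}\Delta_{12}O|\le Cn . \tag{5.6}$$

**iv) Derivative bounds.** The claim is that, for all observables,

$$|\partial_\alpha^qg|\le C\phi n^{-q/2},\qquad|\mathcal Lg|\le\frac C{\phi\eta_t},\qquad\sum_\alpha\prod_{k=1}^l|\partial_\alpha^{q_k}g_k|\le\frac C{\phi\eta_t}. \tag{5.7}$$

The first bound is for fixed $q\ge1$. In the last one, $q_k\ge1$, the total order $q=\sum_kq_k\ge2$ is fixed, and the case $(l,q)=(1,2)$ is excluded.

Consider first the terms of (5.2) that contain $\mathcal S$. By (4.1) and (5.3)–(5.6), their contributions to $\mathcal Lg$ for the three kinds of observables are at most

$$\frac{C\phi^2}{n\eta_t^2},\qquad\frac{C\phi^2}{n\eta_t^2},\qquad\frac{C\phi^2}{n\eta_t^2}+\frac C{\phi\eta_t}.$$

Each is at most $C/(\phi\eta_t)$.

In all other terms, expand $K_{ij}$ into rank-one matrices. Apart from powers of $\phi$, an expression of total order $q$ becomes $n^{-q/2}$ times a linear combination of monomials. The coefficients do not depend on $(i,j)$ and have bounded total modulus. In each monomial, $i$ and $j$ occur $q$ times each. There are three types of factors:

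- *diagonal factors* $u_{ri}^*Pu_{si}$ and $v_{rj}^*Pv_{sj}$;
- *mixed factors* $u_{ri}^*Pv_{sj}$ and $v_{sj}^*Pu_{ri}$;
- *legs*, such as $u^*\mathsf Gu_{ri}$ or $v_{rj}^*\mathsf Gv$, two for each isotropic observable.

All factors are bounded, which proves the first claim in (5.7). By (5.5), the squared moduli of a mixed factor sum over $(i,j)$ to at most $Cn/\eta_t$. By (5.4), those of a leg sum over its own index to at most $C/\eta_t$.

Cauchy–Schwarz gives the following bounds on the sum over $\alpha$. The rows with $q=2$ include the $\tilde{\mathcal S}$-terms of (5.2).

| Order | Isotropic observables | Factors used | Bound, up to $C$ |
|---|---|---|---|
| $q=2$ | none | two mixed | $\phi^{-1}\eta_t^{-1}$ |
| $q=2$ | one | one $i$-leg, one $j$-leg, one mixed | $\phi(n\eta_t)^{-1/2}\eta_t^{-1}$ |
| $q=2$ | two | two $i$-legs, two $j$-legs | $\phi^2(n\eta_t)^{-1}\eta_t^{-1}$ |
| $q=3$ | none | one mixed, present by parity | $\phi^{-1}\eta_t^{-1/2}$ |
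| $q\ge4$ | none | boundedness only | $\phi^{-1}$ |
| $q\ge3$ | at least one | two legs | $\phi^qn^{1-q/2}\eta_t^{-1}$ |

Since $\phi\le n^{1/10}$, $\eta_t\le2$ and $n\eta_t\ge\phi^{10}/2$, every entry is at most $C/(\phi\eta_t)$. This proves (5.7).

**v) Gronwall's inequality.** Choose a smooth nondecreasing $\chi$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Put $\mathcal F_t=\chi(\Phi_t)$. Its derivatives vanish unless $\Phi_t\le2$, so (5.7) may be used to bound them.

Fix $D$. Choose first $Q$ and then $p$ sufficiently large. For $1\le l\le Q+1$, Hölder's inequality gives

$$\sum_g|g|^{2p-l}\le n^{(C+D)l/(2p)}(\Phi_t+n^{-D})\le\phi^{l/(2Q+2)}(\Phi_t+n^{-D}). \tag{5.8}$$

The chain rule, (5.8) and the first bound in (5.7) show that, for every value of $X$,

$$|\partial_\alpha^{Q+1}\mathcal F_t|\le C\phi^{1/2}(\phi n^{-1/2})^{Q+1}\le Cn^{-D-2}.$$

Between grid times, Lemma 5.1 therefore yields

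$$\frac d{dt}\mathbb E\mathcal F_t=\mathbb E\mathcal L\mathcal F_t+\sum_{q=3}^Q\sum_\alpha\frac{c_{q,\alpha}t^{q/2-1}}{2(q-1)!}\mathbb E\partial_\alpha^q\mathcal F_t+O(n^{-D}).$$

Apply the chain rule once more. Each resulting term contains either $\mathcal Lg$ or a product covered by the last bound in (5.7). The sums over observables are bounded by (5.8). Since $\Phi_t\le2\mathcal F_t$ when $\Phi_t\le2$, this gives

$$\frac d{dt}\mathbb E\mathcal F_t\le\frac C{\phi^{1/2}\eta_t}\big(\mathbb E\mathcal F_t+n^{-D}\big).$$

At a grid time some observables are removed, so $\mathcal F_t$ can only decrease there. Moreover $\mathcal F_0=0$ and $\int_0^1\eta_t^{-1}dt\le C\log n$. Hence

$$\mathbb P(\Phi_1\ge1)\le\mathbb E\mathcal F_1\le Cn^{-D}.$$

The isotropic observables and (5.3) at $t=1$ give the theorem. ∎

## 6 Proof of Theorem 2.4

The argument uses the characteristic function method of [LP09, LS20]. Write $y_z=|\operatorname{Im}z|$. The hypothesis on $\mu$ implies

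$$\int y_z^{-k}d|\mu|\le K\eta^{1-k}\qquad(0\le k\le3). \tag{6.1}$$

**i) Inputs from the local law.** Theorem 3.2 applies to $G(z)$. Applied to the doubled model of Lemma 4.3, it also gives, with high probability,

$$\Big|\operatorname{tr}\Big(G(z)O_1G^\sharp(w)-\mathcal B_\sharp(z,w)^{-1}\big[M(z)O_1M^\sharp(w)\big]\Big)O_2\Big|\le\frac{C\phi^2}{\min(y_z,y_w)^2}. \tag{6.2}$$

By Lemma 4.2, the circle of radius $y_w/2$ around $w$ lies in $\mathbb D^\pm(\tau/3)$. A polynomial net shows that the bounds hold simultaneously on this circle. They may thus be differentiated in $w$ at the cost of a factor $C/y_w$.

All resolvent expressions are polynomially bounded. Exceptional events can therefore be ignored in expectations.

**ii) An exact identity.** Put $\Delta=G-M$ and $J=M^{-1}M'$, evaluated at $z$. Theorem 3.1 gives $\|J\|\le C$. From (1.3),

$$M^{-1}\Delta=-HG-\mathcal S[G]G+\mathcal S[\Delta]M+\mathcal S[\Delta]\Delta .$$

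Multiply by $J$ on the right and take the trace. Since $M^{-1}M'M^{-1}-\mathcal S[M']=\operatorname{Id}$, the result is

$$\operatorname{tr}\Delta=-\operatorname{tr}(HGJ)-\operatorname{tr}(\mathcal S[G]GJ)+\operatorname{tr}(\mathcal S[\Delta]\Delta J). \tag{6.3}$$

By (4.1), the last term is $O(\phi^2n^{-1}y_z^{-2})$. Its contribution after integration against $\mu$ is $O(\phi^2/(n\eta))=O(n^{-c})$.

For $\lambda\in[0,1]$, set $\mathsf e=e^{i\lambda T}$ and $g_\alpha=\operatorname{tr}(K_\alpha GJ)$. Apply Lemma 5.1 with $Q=4$ to

$$\mathbb E[\mathsf e\operatorname{tr}(HGJ)]=\sum_\alpha\mathbb E[X_\alpha\mathsf eg_\alpha].$$

**iii) The second cumulants.** One has $\operatorname{Tr}(v\mapsto PvP')=\operatorname{tr}P\operatorname{tr}P'$ and $\operatorname{Tr}(v\mapsto Pv^\top P')=\operatorname{tr}(PP'^\top)$. These identities imply

$$\sum_\alpha g_\alpha\operatorname{tr}(K_\alpha G(w))=\sum_\sharp\operatorname{Tr}\big(v\mapsto GJ\,\mathcal S_\sharp[v]\,G^\sharp(w)\big), \tag{6.4}$$

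$$\operatorname{tr}(\tilde{\mathcal S}[G]GJ)=\operatorname{Tr}\big(v\mapsto GJ\,\mathcal S_1[v^\top]\,G^\top\big). \tag{6.5}$$

Insert (4.1), apply (6.2), and use $MJ=M'$. Then (6.4) equals

$$-\partial_z\log D(z,w)+O\big(\phi^2n^{-1}\min(y_z,y_w)^{-2}\big).$$

In the same way, (6.5) equals the first term of $b(z)$ up to $O(\phi^2n^{-1}y_z^{-2})$.

The derivatives that occur in the expansion are

$$\sum_\alpha\partial_\alpha g_\alpha=-\operatorname{tr}\big((\mathcal S+\tilde{\mathcal S})[G]GJ\big),\qquad\partial_\alpha\mathsf e=-i\lambda\mathsf e\int\partial_w\operatorname{tr}(K_\alpha G(w))\,d\mu(w).$$

The $\mathcal S$-term cancels in (6.3). What remains is $\mathbb E\mathsf e$ times the part of $b(z)+i\lambda\int\Sigma(z,w)d\mu(w)$ that does not involve fourth cumulants. By (6.1), the integrated error is $O(\phi^2/(n\eta))$.

**iv) The third cumulants.** Expand the terms of order $q\ge3$ into monomials as in Section 5. There are no legs. The matrices $P$ are now $G$, $GJ$ and $y_wG(w)^2$, with the block diagonal deterministic counterparts $M$, $M'$ and $y_wM'(w)$.

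The monomials are integrated against $d\mu(z)\prod_ky_{w_k}^{-1}d\mu(w_k)$. Let $y$ be the smallest imaginary part involved, in modulus. All factors are bounded, and $\|P\|_F^2\le Cn/y$. By (6.1), an error $O(n^{-c}/y)$ integrates to $O(n^{-c})$.

For $q=3$, monomials with three mixed factors contribute $O(n^{-1/2}/y)$. Every other monomial has one mixed and two diagonal factors. Replacing the diagonal factors by their deterministic values costs $O(\phi^{-1}y^{-1/2})$.

The remaining sum has the form $n^{-3/2}\operatorname{tr}(PO)$. Here $O$ is deterministic, has zero diagonal blocks, and satisfies $\|O\|\le Cn$. The deterministic counterpart of this trace vanishes, so Theorem 3.2 bounds the sum by $C\phi n^{-1/2}/y$. The third cumulants are therefore negligible.

**v) The fourth cumulants.** For $q=4$, the number of mixed factors is even. Monomials with at least two of them contribute $O(n^{-1}/y)$. In the others, every factor may be replaced by its deterministic value, at a total cost $O(\phi^{-1})$.

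After this replacement, traces with an odd number of factors $K_\alpha$ vanish. Only $\mathsf e(\partial_\alpha^3g_\alpha+3i\lambda\,\partial_\alpha g_\alpha\,\partial_\alpha^2T)$ survives in $\partial_\alpha^3(\mathsf eg_\alpha)$. The three factors are replaced as follows:

$$\partial_\alpha^3g_\alpha\to-\tfrac32\partial_z\operatorname{tr}(K_\alpha M)^4,\qquad\partial_\alpha g_\alpha\to-\tfrac12\theta_\alpha'(z),\qquad\partial_\alpha^2T\to\int\theta_\alpha'\,d\mu .$$

Multiplication by $-c_{4,\alpha}/6$ gives the remaining terms of $b$ and $\Sigma$.

**vi) The remainder.** The event $|X_\alpha|>n^{1/4}$ is negligible by (A3). On its complement, replace $X_\alpha$ by any number of smaller modulus.

Let $\Gamma$ and $\Gamma'$ be the maxima of $|u^*Gv|$ before and after this change. Here $u,v$ range over the columns of all $U_r,V_r$ and their images under $J$. The resolvent identity gives $\Gamma'\le\Gamma+Cn^{-1/4}\Gamma\Gamma'$, so $\Gamma'\le C$. In addition,

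$$y_w|u^*G^2v|\le|u^*(\operatorname{Im}G)u|^{1/2}|v^*(\operatorname{Im}G)v|^{1/2}.$$

All factors thus stay bounded, and the total remainder is $O(n^2n^{-5/2})$.

**vii) Conclusion.** The function $\varphi(\lambda)=\mathbb Ee^{i\lambda T}$ has been shown to satisfy

$$\varphi'(\lambda)=\Big(i\int b\,d\mu-\lambda\iint\Sigma\,d\mu\,d\mu\Big)\varphi(\lambda)+O(n^{-c}).$$

Each $K_\alpha$ has trace norm at most $Cn^{-1/2}$, so the fourth cumulant terms of $b$ and $\Sigma$ are bounded. Theorem 3.1 and Lemmas 4.1 and 4.3 then give

$$|b(z)|\le C,\qquad|\Sigma(z,w)|\le C\min(y_z,y_w)^{-2}. \tag{6.6}$$

By (6.1), both integrals in the differential equation are bounded. Integrating it over $[0,1]$ proves the theorem. ∎

## 7 Proofs of Theorems 2.5(a) and 3.3

**7.1 Lemma (Commutator identity).** For $\psi\in\mathcal V$, put $v_\psi=M(z)\psi-\psi M^\sharp(w)$ and $C_a=F_a\psi-\psi F_a^\sharp$. Then

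$$\mathcal B_\sharp(z,w)v_\psi=M(z)\big[(z-w)\psi+\mathcal R\big]M^\sharp(w),\qquad\mathcal R=\sum_a\big(F_aM(z)C_a+C_aM^\sharp(w)F_a^\sharp\big).$$

On $\mathbb D^\pm(\tau)$, the matrices $\mathcal R$, $\partial_z\mathcal R$ and $\partial_w\mathcal R$ have Frobenius norm at most $C\mathcal Q_\sharp(\psi)^{1/2}$.

**7.2 Lemma (Trace of an approximate projection).** Let $\mathcal P=\mathcal P_1+\mathcal P_2$ act on a finite-dimensional Hilbert space, with $\operatorname{rank}\mathcal P_1\le\kappa$ and $\|\mathcal P_2\|_{\operatorname{Tr}}\le\delta$. Suppose that $\|\mathcal Pv-v\|\le\delta\|v\|$ on a subspace of dimension $\kappa\ge1$. Then

$$|\operatorname{Tr}\mathcal P-\kappa|\le C\kappa\delta(1+\|\mathcal P\|_{\operatorname{Tr}}).$$

**i) Analytic continuation.** By Theorem 3.1(a), $M(E+iy)$ has a limit $M(E)$ as $y\downarrow0$. The inverse of $\mathcal B_\sharp(z,z)$ stays bounded in this limit.

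The map $(z,W)\mapsto W^{-1}+z+\mathcal S[W]$ is holomorphic and bounded on a spectral norm ball of constant radius around $(E,M(E))$. Its derivative in $W$ at the center is $v\mapsto-M^{-1}(\mathcal B_0v)M^{-1}$, which has a bounded inverse.

The implicit function theorem gives a holomorphic continuation $M_+$ of $M$ to a disc of constant radius around $E$. Choose $r_0$ so small that on $|z-E|\le2r_0$:

- $M_+$ and each of its derivatives are bounded;
- the points of the upper half-plane belong to $\mathbb D(\tau/2)$;
- $\mathcal B_\sharp(z,w)^{-1}$ is bounded for any two such points.

The last property proves Theorem 3.3(a). The continuation from the lower half-plane is $M_-(w)=M_+(\bar w)^*$.

**ii) The zeros.** Inserting $M_+(z)$ and $M_-(w)$ extends

$$D_E(\zeta)=D(E-i\zeta/2,\,E+i\zeta/2)$$

to $|\zeta|<4r_0$. The inequality $|\det(\operatorname{Id}+\mathcal A)|\le\exp\|\mathcal A\|_{\operatorname{Tr}}$ and Lemma 4.1 give $|D_E|\le C$.

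By Lemma 4.3 there are no zeros with $\operatorname{Re}\zeta<0$. The same determinant inequality, applied to $\mathcal B_\sharp^{-1}=\operatorname{Id}+\mathcal B_\sharp^{-1}(\operatorname{Id}-\mathcal B_\sharp)$, gives $|D_E(-r_0/2)|\ge c$. Jensen's formula now shows that $m\le C$.

Lemma 7.1 with $\psi=\operatorname{Id}$ shows that $\mathcal B_0$ annihilates $\operatorname{Im}M(E)\ne0$ at $\zeta=0$. This proves Theorem 2.5(a).

The function $h=D_E/\prod_j(\zeta-\zeta_j)$ is bounded on $|\zeta|\le2r_0$ by the maximum principle. It has no zeros in $|\zeta|\le r_0$, and $|h(-r_0/2)|\ge c$. Harnack's inequality for $\log(C/|h|)$ therefore gives

$$-(\log D_E)''(\zeta)=\sum_j(\zeta-\zeta_j)^{-2}+O(1),\qquad|\zeta|\le r_0/2 . \tag{7.1}$$

**iii) Singular vectors.** From now on, $\operatorname{Im}z>0>\operatorname{Im}w$. Let $\mathcal B=\mathcal B_0\oplus\mathcal B_1$ act on $\mathcal V\oplus\mathcal V$, so that $\det\mathcal B=D$. Theorem 3.1(b) and Lemma 7.1 are applied componentwise.

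Choose orthonormal bases $(r_j)$ and $(l_j)$ with

$$\mathcal Br_j=s_jl_j,\qquad\mathcal B^*l_j=s_jr_j,\qquad s_1\le s_2\le\cdots .$$

Lemma 4.3 gives $s_1\ge cy$. Since $\|\operatorname{Id}-\mathcal B\|_{\operatorname{Tr}}\le C$, at most $C$ of the $s_j$ lie below $\frac12$.

Moreover $\mathcal B(z,w)=\mathcal B(z,\bar z)+O(\eta)$. For $\psi=r_j(2i\operatorname{Im}M^\sharp(z))^{-1}$, Theorem 3.1(b) thus gives

$$\mathcal Q(\psi)^{1/2}+\|r_j-v_\psi\|_F\le C\sqrt{s_j+\eta}. \tag{7.2}$$

**iv) Translation invariance.** Let $\partial=\partial_z+\partial_w$, which annihilates $z-w$. Differentiating Lemma 7.1 with $\psi$ fixed yields

$$(\partial\mathcal B)v_\psi=-\mathcal B\,\partial v_\psi+O\big(\eta+\mathcal Q(\psi)^{1/2}\big).$$

Pair this with $l_j$ and use (7.2). The result is $|\langle l_j,(\partial\mathcal B)r_j\rangle|\le C\sqrt{s_j+\eta}$.

Use this bound for $s_j<\frac12$, and use $\|\partial\mathcal B\|_{\operatorname{Tr}}\le C$ for the other indices. Then

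$$|\partial\log D|=\Big|\sum_js_j^{-1}\langle l_j,(\partial\mathcal B)r_j\rangle\Big|\le C\sqrt\eta/y .$$

Translate $(z,w)$ along a straight line until its midpoint is $E$. Both imaginary parts keep their signs and stay at least $y$ in modulus. For compatible branches of the logarithm,

$$\log D(z,w)-\log D_E\big(i(z-w)\big)=O(\eta^{3/2}/y).$$

Apply Cauchy's estimate in $z$ and in $w$, on circles of radius $y/2$. Together with (7.1) and the boundedness of the fourth cumulant term, this proves Theorem 3.3(b).

**v) Counting symmetries.** Assume (2.1), and put $\mathcal P=(z-w)\mathcal B^{-1}\partial_z\mathcal B$. Then

$$\operatorname{Tr}\mathcal P=(z-w)\partial_z\log D,\qquad\|\mathcal P\|_{\operatorname{Tr}}\le C\eta/y .$$

Let $\psi$ be a unit vector in the span of the first $\kappa$ eigenvectors of $\mathcal Q$. Since $\operatorname{Im}\langle\psi,v_\psi\rangle\ge c$, one has $\|v_\psi\|_F\ge c$. The vectors $v_\psi$ therefore span a space of dimension $\kappa$.

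Lemma 7.1 gives $\|\mathcal Bv_\psi\|_F\le C\eta$, so $\kappa\le C$ by step iii). The same lemma and its $z$-derivative give

$$(z-w)(\partial_z\mathcal B)v_\psi=\mathcal Bv_\psi-(z-w)\mathcal B\,\partial_zv_\psi+O(\eta^2+\sqrt{\gamma_\kappa}).$$

Hence $\|\mathcal Pv_\psi-v_\psi\|_F\le\delta\|v_\psi\|_F$ with $\delta=C(\eta/y)(\eta+L^{-1})$.

Next apply Theorem 3.1(b) on the span of $r_1,\dots,r_{\kappa+1}$. The min–max principle gives $\gamma_{\kappa+1}\le C(s_{\kappa+1}+\eta)$. Therefore

$$s_{\kappa+1}\ge\max(cy,\ cL\eta-C\eta).$$

Split $\mathcal B^{-1}=\sum_js_j^{-1}r_j\langle l_j,\cdot\rangle$ after $j=\kappa$. This writes $\mathcal P$ as an operator of rank at most $\kappa$ plus one of trace norm at most $C\eta/s_{\kappa+1}\le\delta$.

Lemma 7.2 now gives

$$\partial_z\log D=\frac\kappa{z-w}+O\big((\eta+L^{-1})\eta^2y^{-3}\big).$$

Cauchy's estimate in $w$ proves Theorem 3.3(c). ∎

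## 8 Proofs of Theorems 2.5(b) and 2.6

It suffices to consider large $n$.

**i) Reduction to resolvents.** Put $g(x)=f((x-E)/\eta)$, so that $T_f=\operatorname{tr}g(H)-\int g\,d\mathfrak m$. Fix an integer $k\ge4/\varepsilon+4$. Fix also an even smooth cutoff $\chi$ that is supported in $[-1,1]$ and equals one near zero. Define

$$\tilde g(x+iy)=\chi(y/\eta)\sum_{j\le k}\frac{g^{(j)}(x)(iy)^j}{j!},\qquad d\mu_0=\frac1\pi\bar\partial\tilde g\,dx\,dy .$$

The Cauchy–Pompeiu formula gives $g(x)=\int(x-z)^{-1}d\mu_0(z)$.

The measure $\mu_0$ is supported within distance $C\eta$ of $E$, and its density is $O(|y|^k\eta^{-k-1})$. Thus

$$\int|y|^{-j}d|\mu_0|\le C\eta^{1-j}\qquad(0\le j\le4). \tag{8.1}$$

Let $\mu$ be the restriction of $\mu_0$ to $|y|\ge\eta n^{-\varepsilon/2}$. Then $\int|y|^{-1}d|\mu_0-\mu|\le Cn^{-2}$, so replacing $\mu_0$ by $\mu$ changes $T_f$ by $O(1/n)$. Theorem 2.4 applies to $\mu$ with parameters $\tau/2$ and $\varepsilon/2$. By (6.6), the mean $\int b\,d\mu$ is $O(\eta)$.

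**ii) The variance.** By Theorem 3.3(a), pairs in the same half-plane contribute $O(\eta^2)$. The two remaining contributions are complex conjugates of each other. By (8.1), the error in Theorem 3.3(b) integrates to $O(\sqrt\eta)$. In the main term, $\mu$ may be replaced by $\mu_0$ at a cost $O(n^{-2})$.

For $\operatorname{Im}z>0>\operatorname{Im}w$ and $\operatorname{Re}\zeta\ge0$,

$$-(z-w+i\zeta)^{-2}=\int_0^\infty t\,e^{it(z-w)-t\zeta}dt .$$

Stokes' theorem gives $\int_{\mathbb C^+}e^{itz}d\mu_0=\hat g(-t)/(2\pi i)$. The integral of $e^{-itw}$ over the lower half-plane is its complex conjugate. Each rate therefore contributes

$$2\operatorname{Re}\frac1{4\pi^2}\int_0^\infty t|\hat g(t)|^2e^{-t\zeta_j}dt=\frac1{2\pi^2}\int_0^\infty t|\hat f(t)|^2\operatorname{Re}e^{-t\zeta_j/\eta}dt .$$

Hence $\iint\Sigma\,d\mu\,d\mu=V+O(n^{-c})$, which proves Theorem 2.5(b).

**iii) Quantization.** A rate with $|\zeta_j|\le\eta/L$ contributes $V_0(f)+O(1/L)$. A rate with $|\zeta_j|\ge L\eta$ contributes $O(1/L)$, by one integration by parts. This proves Theorem 2.6(a).

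Repeating step ii) with Theorem 3.3(c) gives $\iint\Sigma\,d\mu\,d\mu=\kappa V_0(f)+O(L^{-1}+n^{-c})$. This proves Theorem 2.6(b). ∎

### 8.1 Proof of Corollary 2.8

The convergence of $T_f$ follows by applying Theorems 2.5 and 2.6(b) to real multiples of $f$.

By step i) of Section 7, the density of $\mathfrak m/n$ has bounded derivatives of every order near $E$. If $f$ has the stated vanishing moments, Taylor's theorem bounds the centering term of $T_f$ by $Cn\eta^{\lfloor1/\varepsilon\rfloor+2}$, which tends to zero. The same holds for each translate of $f$.

By linearity, the $J$ inner sums in $\hat\kappa_J$ converge jointly to a stationary centered Gaussian sequence. Its covariance at lag $l$ is

$$\frac\kappa{2\pi^2}\int_0^\infty t|\hat f(t)|^2\cos(lt)\,dt,$$

which tends to zero as $l\to\infty$. The limit of $\hat\kappa_J$ thus has mean $\kappa$, and its variance tends to zero as $J\to\infty$. ∎

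### 8.2 Proof of Corollary 2.9

Take $X=[\xi_{1-n},\dots,\xi_n]$, $A_r=\Psi_r$, and let $B_r$ select $n$ consecutive columns. The covariance matrix of all entries of $Y$ is block Toeplitz, and it is bounded below by $\tau$.

For positive semidefinite $v=v_1\oplus v_2$, it follows that

$$\mathcal S[v]\succeq\frac\tau n\big((\operatorname{tr}v_2)\operatorname{Id}_d\oplus(\operatorname{tr}v_1)\operatorname{Id}_n\big).$$

By (1.3), the traces of the two blocks of $M(z)$ differ by $(n-d)/z$. Their imaginary parts at $E+iy$ therefore differ by $o(1)$ as $y\downarrow0$. Hence $E$ is a $c$-bulk point.

The coefficients are real, so $\mathcal Q_1=\mathcal Q_0$. Write the blocks of $\psi\in\mathcal V$ as $a_i\operatorname{Id}+\mathring\psi_i$, with $\mathring\psi_i$ traceless. The lower bound on the covariance gives

$$\mathcal Q_0(\psi)\ge\tau\Big(\|\mathring\psi_1\|_F^2+\tfrac dn\|\mathring\psi_2\|_F^2+d|a_1-a_2|^2\Big)\ge c\min_{a\in\mathbb C}\|\psi-a\operatorname{Id}\|_F^2 .$$

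Thus $\gamma_2=0$ and $\gamma_3\ge c$. Corollary 2.8 applies with $\kappa=2$. ∎

## 9 Proofs of lemmas

### 9.1 Proof of Lemma 4.1

Summation over $\alpha$ gives

$$\mathcal S_\sharp[v]=\frac1n\sum_{r,s}p_rp_s\Big(\operatorname{tr}(V_r^*vV_s^\sharp)\,U_r(U_s^\sharp)^*+\operatorname{tr}(U_r^*vU_s^\sharp)\,V_r(V_s^\sharp)^*\Big).$$

This is (4.1). Both norm bounds follow because the contractions have Frobenius norm at most $C\sqrt n$.

On $\mathbb D(\tau)$ one has $\operatorname{Im}(-M^{-1})\succeq\tau$, so $\|M\|\le1/\tau$. Then (1.3) bounds $M^{-1}$, and $\operatorname{Im}M=M\operatorname{Im}(-M^{-1})M^*\succeq c$. ∎

### 9.2 Proof of Lemma 4.2

For a unit vector $u$, the function $h(s)=u^*W(Z+2s\xi)u$ maps the unit disc into $\mathbb C^+$. The Schwarz–Pick and Harnack inequalities give

$$|h(\tfrac12)-h(0)|\le2\operatorname{Im}h(0),\qquad\operatorname{Im}h(\tfrac12)\ge\tfrac13\operatorname{Im}h(0).$$

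The norm of a matrix is at most twice its numerical radius, which gives the first bound. The derivative bounds are Cauchy estimates. ∎

### 9.3 Proof of Lemma 4.3

The matrix $\hat H$ is a Hermitian mixture with twice as many terms. Its self-energy preserves each of the four blocks and acts on the upper right one by $\epsilon_1\epsilon_2\mathcal S_\sharp$. Uniqueness in (1.3) identifies $\hat M$.

Differentiating (1.3) shows that the upper right block $v$ of $d\hat M[O]$ solves

$$\mathcal B_\sharp v=\epsilon_1\epsilon_2M(z)OM^\sharp(w).$$

Thus $\mathcal B_\sharp$ is surjective and hence invertible. Lemmas 4.1 and 4.2 bound its inverse by $C/y$ in the norm induced by $\|\cdot\|$.

The map $\mathcal A=\operatorname{Id}-\mathcal B_\sharp$ satisfies $\|\mathcal Av\|\le Cn^{-1/2}\|v\|_F$. The identities $\mathcal B_\sharp^{-1}=\operatorname{Id}+\mathcal B_\sharp^{-1}\mathcal A=\operatorname{Id}+\mathcal A\mathcal B_\sharp^{-1}$ then compare the two induced norms. ∎

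### 9.4 Proof of Lemma 5.1

The moment–cumulant relations make the expansion exact for polynomials of degree less than $Q$. Subtract from $h$ its Taylor polynomial of degree $Q-1$ at zero. The $j$-th derivative of the difference at $x$ is at most $|x|^{Q-j}\sup_{|u|\le|x|}|h^{(Q)}(u)|$. ∎

### 9.5 Proof of Lemma 7.1

Write $M=M(z)$ and $W=M^\sharp(w)$. The two Dyson equations give

$$M^{-1}v_\psi W^{-1}=\psi W^{-1}-M^{-1}\psi=(z-w)\psi+\sum_a\big(F_aMF_a\psi-\psi F_a^\sharp WF_a^\sharp\big).$$

Subtracting $\mathcal S_\sharp[v_\psi]=\sum_a(F_aM\psi F_a^\sharp-F_a\psi WF_a^\sharp)$ leaves $(z-w)\psi+\mathcal R$. The bounds follow from Cauchy–Schwarz and Theorem 3.1(a). ∎

### 9.6 Proof of Lemma 7.2

The claim is immediate for $\delta\ge\frac14$. Otherwise, let $\Pi$ be the orthogonal projection onto the given subspace. Then $\|(\mathcal P_1-\operatorname{Id})\Pi\|\le2\delta\le\frac12$.

Consequently $\mathcal P_1$ maps this subspace onto its whole range, and $\|(\operatorname{Id}-\Pi)\mathcal P_1\|\le4\delta\|\mathcal P_1\|$. The claim follows from

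$$\operatorname{Tr}\mathcal P=\operatorname{Tr}(\Pi\mathcal P_1\Pi)+\operatorname{Tr}\big((\operatorname{Id}-\Pi)\mathcal P_1\big)+\operatorname{Tr}\mathcal P_2 .\qquad∎$$
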